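# Stabilizing Observation Probabilities of Markov Jump Linear Systems under Last-Observation Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time Markov jump linear systems whose Markov state is observed at each time independently with probability $p$. The controller is a linear state feedback whose gain depends on the last observed Markov state and, with a freely chosen period, on the age of that observation. We determine all the possibilities for the set of $p$ at which such a controller can achieve mean square stability. A nonempty subset of $(0,1]$ occurs if and only if it is open in $(0,1]$ and contains $1$. It occurs for a system with rational data if and only if it is also effectively open. The dimensions and the Markov chain can be fixed in advance. In particular, there is in general no critical observation probability: stabilizability can fail exactly at one point, or exactly on a Cantor set. An explicit nine-dimensional system is shown to be stabilizable at $p=0.5$ but not at $p=0.9$.

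## I. Introduction

The stabilization of a Markov jump linear system is well understood when the controller always knows the Markov state [1]. Design methods are also available when it sees only a cluster containing the Markov state [2] or the output of a detector [3].

A different restriction arises when the Markov state is seen exactly, but only at random times. Cetinkaya and Hayakawa [4] give conditions for almost sure stabilization under renewal observations. Ogura and Cetinkaya [5] let a second Markov chain generate the observation times. They schedule the gain on the last observed Markov state and on its age modulo a period $T$, and derive linear matrix inequalities sufficient for mean square stabilization. The extension [6] treats $H_2$ and $H_\infty$ control and includes independent observation failures among its basic examples.

Those inequalities concern one observation process at a time. It is natural to ask how reliable the observations must be for a stabilizing controller of this form to exist. For estimation and control with independent packet losses, the analogous question is answered by a critical probability [7], [8]. One might expect the same here, since surplus observations could be discarded. The controller of [5], however, cannot discard anything: each observation overwrites the previous one and resets the clock.

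In this paper we answer the question for observations that succeed independently with probability $p$, allowing all gains and all periods $T$. The set of $p$ at which a system can be stabilized is open in $(0,1]$, and it contains $1$ unless it is empty. Our main result is that **it is subject to no other restriction**. For rational systems there is exactly one more: the set must be a union of intervals that an algorithm can list. We are not aware of an earlier description of these sets. Known hardness results for related problems, such as undecidability for controlled switching [9] and NP-hardness for static output feedback [10], [11], concern other controllers and do not describe the dependence on an observation rate.

The proof borrows three devices. These are averaging over a matrix group, known as twirling in quantum information [12], the encoding of Diophantine equations in matrix products [13], and the storage of a set of integers in the digits of a real constant [14].

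Section II describes the systems and controllers. Section III gives the necessary conditions, an explicit example, and the main theorem. Section IV shows how unobserved Markov states can impose affine constraints on a gain, and Section V uses these constraints to realize a prescribed set.

### A. Mathematical Preliminaries

We write $\mathbb N_+$ for the positive integers, $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $1_{\mathcal A}$ for the indicator of an event. The vector of ones is $\mathbf 1$, and $\mathbf e_i$ is the $i$th unit vector. A *sign* is a uniform random element of $\{-1,1\}$. A superscript $+$ denotes the value at the next time. Throughout, $q=1-p$.

A set is *computably enumerable* (c.e.) if an algorithm lists its elements. A set $U\subset(0,1]$ is *effectively open* if it is the union of the sets $(\alpha,\beta)\cap(0,1]$ over a c.e. set of rational pairs $(\alpha,\beta)$. We use two classical theorems.

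- (Davis–Putnam–Robinson–Matiyasevich, DPRM [15].) For every c.e. set $W\subset\mathbb N_+^j$ there is an integer polynomial $D$ such that $\nu\in W$ if and only if $D(\nu,\nu')=0$ for some tuple $\nu'$ of positive integers.
- (Tarski [16].) A subset of $\mathbb R$ defined by polynomial inequalities and real quantifiers is a finite union of points and intervals. Sentences of this kind with rational coefficients are decidable.

We also use the elementary fact that a nonnegative sequence decays exponentially if it eventually satisfies a linear recursion with nonnegative coefficients of sum less than one.

## II. Markov Jump Linear Systems and Random Observations

This section recalls the setting of [5] in the case of independent observations. Let $r$ be a time-homogeneous Markov chain on $[N]$ with transition matrix $P$, and consider
$$\Sigma:\quad x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),$$
where $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. We call $\Sigma$ *rational* if all entries of $A_i$, $B_i$, and $P$ are rational. Mean square stability means that, for some $C>0$ and $\rho\in(0,1)$,
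$$E\|x(k)\|^2\le C\rho^k\|x(0)\|^2 \tag{1}$$
for all $k$ and all initial conditions.

**Proposition 2.1** ([1, Chapter 3]). *With $u=0$, the system $\Sigma$ is mean square stable if and only if there exist $X_i>0$ such that $A_i^\top(\sum_jP_{ij}X_j)A_i<X_i$ for all $i$.*

Let $o_k=1$ if $r(k)$ is observed and $o_k=0$ otherwise. The variables $o_1,o_2,\dots$ are independent of each other and of $r$, with $\Pr(o_k=1)=p\in(0,1]$. The value $o_0$ is an initial condition. In the terminology of [5], the observations are induced by a two-state chain with both rows equal to $(p,q)$.

Let $\tau(k)$ be the last observation time not exceeding $k$, and put $\sigma(k)=r(\tau(k))$. Before the first observation these take arbitrary values $\tau_0<0$ and $\sigma_0\in[N]$. The *age* is $a(k)=k-\tau(k)$. Up to a shift of its second index, the controller of [5] is
$$u(k)=K_{\sigma(k),\,a(k)\bmod T}\;x(k). \tag{2}$$

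**Definition 2.2.** A controller *stabilizes $\Sigma$ at $p$* if the closed loop satisfies (1) for all $x(0)$, $r(0)$, $o_0$, $\sigma_0$, and $\tau_0$.

The bound persists when the initial conditions are averaged. By a *random start* we mean that $\tau_0=-2$ and that $o_0$ is a further independent Bernoulli variable with parameter $p$.

As a special case of the embedding in [5, Section IV], the triple $(r,\sigma,a\bmod T)$ is a Markov chain with transitions
$$(i,\gamma,d)\to\begin{cases}(j,j,0)&\text{with probability }pP_{ij},\\ (j,\gamma,d')&\text{with probability }qP_{ij},\end{cases} \tag{3}$$
where $d'=(d+1)\bmod T$. Every triple is an admissible initial condition, so Proposition 2.1 applies to the closed loop.

It will be easier to design gains that are eventually constant in the age. A dwell-time argument makes them periodic.

**Lemma 2.3.** *If $u(k)=K_{\sigma(k),\min(a(k),\bar d)}x(k)$ stabilizes $\Sigma$ at $p$ for some $\bar d\ge1$, then so does a controller of the form (2).*

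*Proof.* The triple $(r,\sigma,\min(a,\bar d))$ obeys (3) with $d'=\min(d+1,\bar d)$. Regard it as a chain on all of $[N]^2\times\{0,\dots,\bar d\}$. The only triples that are not admissible initial conditions are $(i,\gamma,0)$ with $\gamma\ne i$, and no transition leads to them. Hence the closed loop is stable from every triple. Proposition 2.1 gives positive definite quadratic forms $V_{i,\gamma,d}$ whose conditional mean contracts by a factor $\rho<1$ at each step.

For $d>\bar d$ put $K_{\gamma,d}=K_{\gamma,\bar d}$ and $V_{i,\gamma,d}=V_{i,\gamma,\bar d}$. Choose $\beta>1$ with $\beta\rho<1$, and then $T$ with $V_{i,\gamma,0}\le\beta^TV_{i,\gamma,T}$ for all $i,\gamma$. Apply (2) and set $V'_{i,\gamma,d}=\beta^dV_{i,\gamma,d}$ for $0\le d<T$.

After one step from $(i,\gamma,d)$, the value of $V'$ is at most $\beta^{d+1}$ times the value that $V$ would take under the original controller. For the step from $T-1$ to $0$ without an observation this follows from the choice of $T$, and for the other steps it is immediate. Thus $V'$ contracts in conditional mean by the factor $\beta\rho$. ∎

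## III. Stabilizing Observation Probabilities

We now introduce the object of this paper and state the main theorem.

**Definition 3.1.** Let $\mathcal S_T(\Sigma)$ be the set of $p\in(0,1]$ at which some controller (2) with period $T$ stabilizes $\Sigma$. The *stabilizing set* of $\Sigma$ is $\mathcal S(\Sigma)=\bigcup_{T\ge1}\mathcal S_T(\Sigma)$.

Both the gains and the period may depend on $p$. Standard arguments give the following restrictions.

**Proposition 3.2.** *The set $\mathcal S(\Sigma)$ is open in $(0,1]$, and it is effectively open if $\Sigma$ is rational. If it is nonempty, then it contains $1$.*

*Proof.* By (3) and Proposition 2.1, $p\in\mathcal S_T(\Sigma)$ if and only if finitely many strict polynomial inequalities in $(p,K,X)$ have a solution $(K,X)$. Hence $\mathcal S_T(\Sigma)$ is open. If $\Sigma$ is rational, Tarski's theorem decides the inclusion $(\alpha,\beta)\cap(0,1]\subset\mathcal S_T(\Sigma)$ for rational $\alpha,\beta$. Running through all $(\alpha,\beta,T)$ proves effective openness.

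Suppose that $\mathcal S(\Sigma)\neq\emptyset$, and write $\|x\|_X^2=x^\top Xx$. Starting from $X_i^0=0$, define
$$\|x\|^2_{X_i^{l+1}}=\|x\|^2+\min_u\sum_jP_{ij}\|A_ix+B_iu\|^2_{X_j^l}.$$
By dynamic programming, $\|x\|^2_{X_i^l}$ is the least value of $\sum_{k<l}E\|x(k)\|^2$ from $(x,i)$ over all causal controls with full information. These values increase with $l$ and are bounded by the cost of a stabilizing controller. Thus $X_i^l$ converges to some $X_i\ge I$.

The minimum is continuous in positive definite weights, so the limit is a fixed point of the recursion. Its minimizers can be chosen linear, $u=K_ix$. By Proposition 2.1 these gains stabilize $\Sigma$ at $p=1$. ∎

When successive Markov states are independent, a Riccati argument of the type used in [7], [8] does yield a critical probability.

**Proposition 3.3.** *If all rows of $P$ are equal, then $\mathcal S(\Sigma)$ is empty or has the form $(p_c,1]$.*

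*Proof.* For $X\ge0$ define $\Pi_1(X)\le\Pi_0(X)$ by
$$\|x\|^2_{\Pi_1(X)}=\sum_iP_{1i}\min_u\|A_ix+B_iu\|_X^2,\qquad \|x\|^2_{\Pi_0(X)}=\min_u\sum_iP_{1i}\|A_ix+B_iu\|_X^2.$$
Let $p\in\mathcal S(\Sigma)$. Repeat the preceding argument with a random start and stationary $r$, for controls that know the whole past and know $r(k)$ when $o_k=1$. This gives $X\ge I$ with $X=I+p\Pi_1(X)+q\Pi_0(X)$.

For $p'\ge p$ we have $X\ge I+p'\Pi_1(X)+(1-p')\Pi_0(X)$. Hence the minimizers of $\Pi_1$ at age zero and of $\Pi_0$ at positive ages stabilize $\Sigma$ at $p'$. Lemma 2.3 and Proposition 3.2 complete the proof. ∎

The conclusion can fail even when $r(k+2)$ is independent of $r(k)$.

**Example 3.4.** Let $\xi_k,\varepsilon_k$ be independent signs and $r(k)=(\xi_k,\xi_{k+1},\varepsilon_k)$, so that $N=8$. With $n=9$ and $m=2$, consider
$$\begin{aligned}
x_1^+&=1.1\,(x_8+100\,\varepsilon_kx_9),& x_2^+&=x_1,& x_3^+&=\varepsilon_kx_1,\\
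x_4^+&=x_2,& x_5^+&=x_3-u_1,& x_6^+&=\xi_{k+1}x_4,\\
x_7^+&=x_5,& x_8^+&=u_1,& x_9^+&=x_7-\xi_ku_2.
\end{aligned}$$
Put $\mu=10^4q^2/(1+10^4q^2)$ and $h(p)=1.21\,\mu\,(1-pq)$. We claim that
$$\mathcal S(\Sigma)=\{p:h(p)<1\}\approx(0.223,\,0.780)\cup(0.977,\,1].$$
In particular, $h(0.5)<0.91$ and $h(0.9)>1.09$.

For necessity, take a random start, uniform $r(0)$, and $x(0)=\mathbf e_1$. With $Z_k=E[x_1(k)^2]$ we have
$$Z_{k+1}=1.21\,E[x_8(k)^2+10^4x_9(k)^2].$$
Fix $t$, and write $z=x_1(t)$ and $v=u_1(t+1)$. Then $x_8(t+2)=v$, $x_6(t+3)=\xi_{t+3}z$, and $x_7(t+3)=\varepsilon_tz-v$.

Let $\kappa$ be the $(2,6)$ entry of the gain that is used at time $t+3$ if $o_{t+2}=o_{t+3}=0$. It is a function of $\sigma(t+1)$ and $a(t+1)$. When $o_{t+2}=o_{t+3}=0$, neither that gain nor any $x_j(t+3)$ with $j\ne6$ depends on $\xi_{t+3}$. Averaging over this sign, and then minimizing over $v$, gives
$$\begin{aligned}
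E[x_8(t+2)^2+10^4x_9(t+4)^2]&\ge E\big[v^2+10^4q^2((\varepsilon_t-\kappa)z-v)^2\big]\\
&\ge\mu E[(\varepsilon_t-\kappa)^2z^2].
\end{aligned}$$
The event $a(t+1)\ne1$ has probability $1-pq$ and is independent of $z$. On this event $(\kappa,z)$ does not depend on $\varepsilon_t$. The last expression is therefore at least $\mu(1-pq)Z_t$. Summing yields $\sum_kZ_k\ge1+h(p)\sum_kZ_k$, so stability requires $h(p)<1$.

For sufficiency, let $u_1=0$ at age $1$ and $u_1=\mu x_3$ at other ages. Let $u_2=\xi_kx_7$ at ages $0$ and $1$, $u_2=\varepsilon_{k-3}x_6$ at age $3$, and $u_2=0$ otherwise. All these signs are read from $\sigma(k)$. For $k\ge5$,
$$Z_{k+1}=1.21(1-pq)\big(\mu^2Z_{k-2}+10^4q^2(1-\mu)^2Z_{k-4}\big),$$
and the coefficients sum to $h(p)$. After the first few steps, the other coordinates are bounded by constant multiples of recent values of $|x_1|$. Lemma 2.3 now proves the claim.

In this example the sign $\varepsilon_t$ is useful only if it is observed and then not overwritten. We ask how far this effect can go.

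**Problem 3.5.** Which subsets of $(0,1]$ are stabilizing sets?

The empty set occurs for an unstable system with all $B_i=0$. The remaining cases are settled by our main result.

**Theorem 3.6.** *Let $U\subset(0,1]$ be nonempty.*

1. *$U=\mathcal S(\Sigma)$ for some $\Sigma$ if and only if $U$ is open in $(0,1]$ and $1\in U$.*
2. *$U=\mathcal S(\Sigma)$ for some rational $\Sigma$ if and only if $U$ is effectively open and $1\in U$.*

*In both statements, $n$, $m$, $N$, and $P$ can be chosen independently of $U$, with every entry of $P^2$ equal to $1/N$.*

Necessity is Proposition 3.2. Sufficiency is proved in Sections IV and V.

**Corollary 3.7.** *Each of the following holds for some rational system under the controllers (2).*

1. *It is stabilizable at every $p\in(0,1]$ except $p=1/2$.*
2. *It is stabilizable exactly when $p<0.01$ or $p>0.99$.*
3. *It fails to be stabilizable exactly on a Cantor set, and $\mathcal S_T(\Sigma)\ne\mathcal S(\Sigma)$ for every $T$.*
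4. *No algorithm decides, given $j\in\mathbb N_+$, whether it is stabilizable at $p=1/j$.*

*Proof.* The first two sets are effectively open. So is the complement of the middle-thirds Cantor set built on $[1/4,3/4]$. It has infinitely many components, whereas each $\mathcal S_T(\Sigma)$ has finitely many by Tarski's theorem. For the last statement, take an undecidable c.e. set $W\subset\mathbb N_+$ and the effectively open set $(0,1]\setminus\{1/j:j\ge2,\ j\notin W\}$. ∎

## IV. Masking of State Variables

The gains in (2) are unrestricted matrices. In this section we show that a plant can effectively confine them to any prescribed affine subspace whenever the age is at least two.

Call a time $k$ *blind* if $a(k)\ge2$, and *free* otherwise.

**Definition 4.1.** A *constrained system* consists of an affine space of matrices $\mathcal L$ and an equation
$$\Gamma:\quad y(k+1)=\big(A(\eta_k)+B(\eta_k)F_k\big)y(k),$$
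where the $\eta_k$ are vectors of signs, all independent of each other and of $o$. A *policy* specifies $F_k$ as a deterministic function of $k$, $\tau(k)$, and, when $\tau(k)\ge0$, $\eta_{\tau(k)}$. It must satisfy $F_k\in\mathcal L$ at blind times. A policy is *simple* if, for some $\bar d\ge2$, the matrix $F_k$ depends only on $\eta_k$ at age zero and only on $\min(a(k),\bar d)$ at positive ages.

**Proposition 4.2.** *For every constrained system $\Gamma$ there is a Markov jump linear system $\Sigma$ with the following properties for every $p$.*

1. *If a simple policy makes $y$ satisfy (1) for all $y(0),o_0,\tau_0$, then $p\in\mathcal S(\Sigma)$.*
2. *If $p\in\mathcal S(\Sigma)$, then for every $y(0)$ some policy gives $\sum_kE\|y(k)\|^2<\infty$ under a random start.*

*The system $\Sigma$ is rational if the data of $\Gamma$ are. Its dimensions and its matrix $P$ depend only on the dimensions of $y$, $F_k$, $\eta_k$, and $\mathcal L$, and all entries of $P^2$ equal $1/N$.*

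*Proof.* Let $n=\dim y$ and write $\mathcal L=\{L_0+\sum_{j=1}^lc_jL_j:c\in\mathbb R^l\}$, where $l=\dim\mathcal L$. Let $\xi_0,\xi_1,\dots$ be independent uniform $n\times n$ signed permutation matrices, independent of $(o,\eta)$. Averaging first over signs and then over permutations gives, for every $n\times n$ matrix $K$,
$$E[\xi_k]=0,\qquad E[\xi_k^\top K\xi_k]=\frac{\operatorname{tr}K}{n}I. \tag{4}$$

The process $r(k)=(\xi_k,\xi_{k+1},\eta_k)$ is a Markov chain, and $r(k+2)$ is uniform and independent of $r(k)$. Define $\Sigma$, with input $(u_0,\dots,u_l)$, by
$$x^+=\xi_{k+1}\Big[A(\eta_k)\xi_k^\top x+B(\eta_k)\Big(L_0\xi_k^\top x+u_0+\sum_{j=1}^lL_j\xi_k^\top u_j\Big)\Big].$$
The last assertions of the proposition are then clear. If $u_j=K^j_kx$ at time $k$, then $y(k)=\xi_k^\top x(k)$ has the same norm as $x(k)$ and obeys the equation of $\Gamma$ with the gain
$$\tilde F_k=L_0+K_k^0\xi_k+\sum_{j=1}^lL_j\xi_k^\top K_k^j\xi_k. \tag{5}$$

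First suppose that a stabilizing simple policy is given. At age $0$, both $\xi_k$ and $\eta_k$ can be read from $\sigma(k)$. At age $1$, $\xi_k$ is the second component of $\sigma(k)$. At these ages take $K^0_k=(F_k-L_0)\xi_k^\top$ and $K_k^j=0$ for $j\ge1$. At larger ages write $F_k=L_0+\sum_jc_jL_j$, and take $K_k^0=0$ and $K^j_k=c_jI$.

Then $\tilde F_k=F_k$ for all $k\ge1$. A possible discrepancy at $k=0$, caused by the arbitrary value $\sigma_0$, affects only the constant in (1). Lemma 2.3 proves the first statement.

Next suppose that (2) stabilizes $\Sigma$. Take a random start, uniform $r(0)$, and $x(0)=\xi_0y(0)$. Condition on $o$, on $\eta$, and on the matrices $\xi_k$ at free times.

An observation at time $j$ reveals only $\xi_j$ and $\xi_{j+1}$ among these matrices, and both $j$ and $j+1$ are then free. Hence the conditioning fixes all the gains $K_k^j$. The remaining $\xi_k$ are independent and uniform, and each enters only the factor $A(\eta_k)+B(\eta_k)\tilde F_k$ of the state transition product. By (4) and (5), the conditional mean $\bar y$ of $y$ obeys the equation of $\Gamma$ with
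$$F_k=\begin{cases}\tilde F_k,&k\text{ free},\\ L_0+\sum_{j}n^{-1}(\operatorname{tr}K_k^j)L_j\in\mathcal L,&k\text{ blind}.\end{cases}$$
Jensen's inequality gives $\sum_kE\|\bar y(k)\|^2<\infty$. For each fixed value of the whole sequence $\xi$, these matrices $F_k$ form a policy. Since $\xi$ is independent of $(o,\eta)$, Fubini's theorem shows that one of these policies has a finite sum. ∎

## V. Constructing Systems with a Prescribed Stabilizing Set

In this section we prove sufficiency in Theorem 3.6. Fix a set $U$ that is open in $(0,1]$ and contains $1$, and put
$$Q=\{1-p:p\in[0,1]\setminus U\}.$$
This is a compact subset of $(0,1]$.

The plant will have a scalar coordinate $z$ that is regenerated from "payments" made by the controller. For each value $z(t)$ the controller can pay $z(t)^2$ in full, which produces no decay. At an observation time it can also make an advance payment, which excuses the full payment unless the observation is immediately overwritten. The plant checks that the advance payment is certified by an integer vector. We choose the certificates so that some advance payment is profitable precisely for the $p<1$ in $U$.

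### A. Certificates and Tests

Define
$$\mathcal C=\{(\nu_1,\nu_2,\nu_3)\in\mathbb N_+^3:\ \nu_1^2+\nu_2^2s^2>\nu_3^2s\ \text{ for all }s\in Q\}.$$

**Lemma 5.1.** *If $p\in U$ and $p<1$, then some element of $\mathcal C$ satisfies $\nu_1^2+\nu_2^2q^2<\nu_3^2q$.*

*Proof.* Choose $0<\alpha<q<\beta$ with $[\alpha,\beta]\cap Q=\emptyset$. The polynomial $\alpha\beta+s^2-(\alpha+\beta)s$ is positive on the compact set $Q$ and negative at $q$. Approximate $(\sqrt{\alpha\beta},1,\sqrt{\alpha+\beta})$ by positive rationals and clear denominators. ∎

**Lemma 5.2.** *There are absolute constants $M\ge3$ and $\Delta\ge1$, and a real polynomial $f$ in $M$ variables of degree at most $\Delta$, such that*
$$\mathcal C=\{(\nu_1,\nu_2,\nu_3):\nu\in\mathbb N_+^M,\ f(\nu)>0\}.$$
*If $U$ is effectively open, then $f$ can be taken with integer coefficients.*

*Proof.* First let $U$ be effectively open. A triple belongs to $\mathcal C$ if and only if the compact set $\{p\in[0,1]:\nu_1^2+\nu_2^2q^2\le\nu_3^2q\}$ is covered by finitely many of the listed intervals. Each proposed finite cover can be checked, so $\mathcal C$ is c.e.

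Let $W_1,W_2,\dots$ be a standard enumeration of the c.e. subsets of $\mathbb N_+^3$. Apply DPRM to the c.e. set $\{(i,\nu):\nu\in W_i\}$ to obtain one polynomial $D$. If $\mathcal C=W_i$, take $f=1-D(i,\cdot)^2$.

For general $U$, put $j(\nu)=2^{\nu_1}3^{\nu_2}5^{\nu_3}$ and $\Omega=1+\sum_{\nu\in\mathcal C}4^{-j(\nu)}$. The fractional part of $4^{j(\nu)-1}\Omega$ lies in $[1/4,1/3]$ for triples in $\mathcal C$, and in $[0,1/12]$ for all other triples. By DPRM, a fixed integer polynomial $D'$, with auxiliary variables $\nu_6,\nu_7,\dots$, defines the relation $\nu_4=4^{j(\nu)-1}$. Take
$$f=1-16(\nu_4\Omega-\nu_5-1/3)^2-D'^2.$$
Then $f>0$ exactly when $D'=0$ and $1/12<\nu_4\Omega-\nu_5<7/12$, as required. Dummy variables make $M$ the same in both cases. ∎

Inequalities will be tested by the map
$$G(\alpha,\beta;c,c')=\big(\alpha-cc'(\beta-\alpha),\ (c-c')\alpha\big)\in\mathbb R^2.$$
It satisfies
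$$G\big(\alpha,(1+\delta)\alpha;\delta^{-1/2},\delta^{-1/2}\big)=0\quad\text{for }\delta>0, \tag{6}$$
$$\|G(\alpha,\beta;c,c')\|^2\ge\alpha^2\quad\text{whenever }|\beta|\le|\alpha|. \tag{7}$$
To see (7), write $\beta=(1-s)\alpha$ with $s\in[0,2]$, and note that
$$(1+scc')^2+(c-c')^2\ge1+c^2+c'^2+2(s-1)cc'\ge1.$$

Let $\mathcal V$ be the space of polynomial maps $\mathbb R^M\to\mathbb R^6$ of degree at most $2\Delta$, with monomial coordinates. The shifts $(S_ig)(\nu)=g(\nu+\mathbf e_i)$ are linear maps of $\mathcal V$.

For $v=(v_0,v_1,v_2,v_3)\in\mathbb R^4$ and $c,c'\in\mathbb R^2$, write $\hat v=v\otimes(1,c)\otimes(1,c')\in\mathbb R^{36}$. Define linear maps $R_0:\mathbb R^{36}\to\mathbb R^2$ and $R_1:\mathbb R^{36}\to\mathcal V$ by
$$R_0\hat v=G(v_0,v_3;c_1,c_1'),$$
$$(R_1\hat v)(\nu)=\begin{bmatrix}G(\nu_1v_0,\ \nu_3v_1;\ c_1,c_1')\\ G(\nu_2v_0,\ \nu_3v_2;\ c_1,c_1')\\ G\big((1+f(\nu)^2)v_0,\ (1+f(\nu)+f(\nu)^2)v_0;\ c_2,c_2'\big)\end{bmatrix}.$$
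These maps are well defined because the right-hand sides are linear in $v$ and affine in each of $c$ and $c'$.

**Lemma 5.3.** *For all $v,c,c'$ the following hold.*

1. *If $|v_3|\le|v_0|$, then $\|R_0\hat v\|^2\ge v_0^2$.*
2. *If $q\in Q$ and $v_1^2+q^2v_2^2\le qv_0^2$, then $\|(R_1\hat v)(\nu)\|^2\ge v_0^2$ for every $\nu\in\mathbb N_+^M$.*

*Proof.* The first statement is (7). Suppose that the second fails at $\nu$, so that $v_0\ne0$. In each of the three blocks, the first argument has absolute value at least $|v_0|$. Hence (7) forces
$$\nu_3|v_1|>\nu_1|v_0|,\qquad \nu_3|v_2|>\nu_2|v_0|,\qquad f(\nu)>0,$$
where the last inequality uses $1+f+f^2>0$. Thus $(\nu_1,\nu_2,\nu_3)\in\mathcal C$, and so $v_1^2+q^2v_2^2>qv_0^2$. This is a contradiction. ∎

### B. The Constrained System

Choose a positive integer $\lambda$ such that
$$\lambda^2s^5\ge M+1\quad\text{for all }s\in Q. \tag{8}$$
The state of $\Gamma$ is
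$$y=(z,y_1,y_2,y_3,y_4,y_5,g,w)\in\mathbb R\times\mathbb R^3\times\mathbb R^4\times\mathbb R^4\times\mathbb R^{12}\times\mathbb R^{36}\times\mathcal V\times\mathbb R^{13}.$$
The input $F_ky$ has components
$$u_0\in\mathbb R^2,\quad u_1,\dots,u_4\in\mathbb R,\quad u_5\in\mathbb R^{12},\quad u_6,u_7,u_8\in\mathbb R^{36},\quad g_0,\dots,g_M\in\mathcal V.$$
The vector $\eta_k$ consists of signs $\varepsilon,\zeta_0,\dots,\zeta_M$ and a vector $\omega$ of thirteen signs. The dynamics are
$$\begin{gathered}
y_1^+=(z,u_1,u_2),\quad y_2^+=(y_1,u_3),\quad y_3^+=y_2,\quad y_4^+=u_5,\quad y_5^+=u_6,\\
g^+=\lambda\Big(\zeta_0R_1u_8+\sum_{i=1}^M\zeta_iS_ig_i\Big),\\
w^+=\Big(u_1,\ u_3,\ u_4,\ \lambda\big(\varepsilon\cdot(u_1,u_2)-u_0\big),\ \lambda R_0u_7,\ \lambda g_0(\mathbf 1)\Big),\\
z^+=\omega^\top w.
\end{gathered} \tag{9}$$
The space $\mathcal L$ consists of the gains for which $u_0,\dots,u_3$ are arbitrary linear functions of $y$, while
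$$\begin{gathered}
u_4=\text{the third entry of }y_2,\quad u_5=y_3\otimes(1,c),\quad u_6=y_4\otimes(1,c'),\\
u_7=(1-\kappa)y_5,\quad u_8=\kappa y_5,\quad g_i=\theta_ig\quad(0\le i\le M)
\end{gathered} \tag{10}$$
for some $c,c'\in\mathbb R^2$, $\kappa\in\mathbb R$, and real $\theta_i$ with $\sum_{i=0}^M\theta_i=1$. This space is affine, and each of its elements determines $c,c',\kappa,\theta$.

For $t\ge0$ put
$$v(t)=\big(z(t),u_1(t),u_2(t),u_3(t+1)\big),\qquad \mathcal B_t=\{o_{t+2}=\dots=o_{t+5}=0\}.$$
Then $y_2(t+2)=y_3(t+3)=v(t)$. The times $t+3$, $t+4$, $t+5$ are all blind exactly on $\mathcal B_t$. On that event,
$$y_5(t+5)=v(t)\otimes(1,c(t+3))\otimes(1,c'(t+4)). \tag{11}$$

In the informal description, $(v_1,v_2)$ is the advance payment, $v_3$ is the full payment, and $\kappa$ selects the test to be applied. The register $g$ lets the controller spell out a certificate by successive shifts.

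### C. Stabilization inside the Prescribed Set

**Proposition 5.4.** *If $p\in U$ and $p<1$, then a simple policy stabilizes $\Gamma$.*

*Proof.* By Lemmas 5.1 and 5.2, there is $\nu\in\mathbb N_+^M$ with $f(\nu)>0$ such that the numbers $\alpha_i=\nu_i/\nu_3$ satisfy $\alpha_1^2+\alpha_2^2q^2<q$. Choose $\delta>0$ with
$$(1+\delta)^2\big(p\alpha_1^2+1-pq+pq^2\alpha_2^2\big)<1. \tag{12}$$
Write $\nu=\mathbf 1+\mathbf e_{i_1}+\dots+\mathbf e_{i_\ell}$, and use the following simple policy.

- At age $0$, let $(u_1,u_2)=(1+\delta)(\alpha_1,\alpha_2)z$ and $u_0=\varepsilon\cdot(u_1,u_2)$. At other ages these inputs vanish.
- At age $1$, let $u_3=0$. At other ages, let $u_3$ be $1+\delta$ times the first entry of $y_1$.
- At free times, let $u_4,\dots,u_8$ and $g_0,\dots,g_M$ vanish.
- At blind times, use (10) with $c=c'=\big(\delta^{-1/2},\,((1+f(\nu)^2)/f(\nu))^{1/2}\big)$. Let $\kappa=1$ at age $5$ and $\kappa=0$ otherwise.
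- At age $5+j$ with $1\le j\le\ell$, let $\theta_{i_j}=1$. At all other blind ages, let $\theta_0=1$. The remaining $\theta_i$ vanish.

The fourth block of $w^+$ in (9) is always zero. We show that the last two blocks are eventually zero as well.

Fix $t\ge0$. Outside $\mathcal B_t$ we have $u_7(t+5)=u_8(t+5)=0$. On $\mathcal B_t$ we have $a(t+5)=a(t+1)+4$, and there are two cases.

If $a(t+1)\ne1$, then $u_8(t+5)=0$ and $v_3(t)=(1+\delta)v_0(t)$. By (6) and (11), $R_0u_7(t+5)=0$.

If $a(t+1)=1$, then $u_7(t+5)=0$ and $o_t=1$. Applying (6) to each of the three blocks shows that the polynomial $R_1u_8(t+5)$ vanishes at $\nu$.

Next, $g(k+1)=0$ unless $5\le a(k)\le5+\ell$. So, for $k\ge\ell+6$, the input $g_0(k)$ can be nonzero only at age $\ell+6$. In that case $t=k-\ell-6$ falls under the second case above, and
$$g_0(k)(\mathbf 1)=\pm\lambda^{\ell+1}\big(R_1u_8(t+5)\big)(\nu)=0.$$

Thus only the first three entries of $w(k+1)$ can be nonzero for $k\ge\ell+6$. Since $z(t)$ is independent of $o_t,o_{t+1},\dots$, the moments $Z_k=E[z(k)^2]$ then satisfy
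$$Z_{k+2}=(1+\delta)^2\big(p\alpha_1^2Z_k+(1-pq)Z_{k-1}+pq^2\alpha_2^2Z_{k-2}\big).$$
By (12), they decay exponentially. For $k\ge\ell+7$, every other coordinate of $y(k)$ is bounded by a constant times $\max_{1\le j\le\ell+6}|z(k-j)|$. The policy uses finitely many gains, so the initial transient is bounded by a constant times $\|y(0)\|$, uniformly in $o_0$ and $\tau_0$. ∎

### D. Impossibility outside the Prescribed Set

Now let $p\in(0,1]\setminus U$, so that $q\in Q$. Take a random start and any policy, with $z(0)=1$ and all other coordinates of $y(0)$ equal to zero.

Let $\mathcal F_k$ be generated by $(o_j,\eta_j)_{j\le k}$, and let $\mathcal G_k\subset\mathcal F_k$ be generated by the observed data $(o_j,o_j\eta_j)_{j\le k}$. Then $y(k)$ is $\mathcal F_{k-1}$-measurable and $F_k$ is $\mathcal G_k$-measurable. The indicator that $k$ is blind is $b_k=(1-o_{k-1})(1-o_k)$, where $o_{-1}=0$. Define
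$$I_k=\lambda^2\inf_{\nu\in\mathbb N_+^M}\|(R_1u_8(k))(\nu)\|^2,\qquad O_k=\lambda^2\|g_0(k)(\mathbf 1)\|^2.$$

The next lemma says that a failed test entering $g$ must eventually be paid for in $w$. Mixing several shifts does not avoid this, and neither does waiting for an observation to erase $g$.

**Lemma 5.5.** *If $E\|y(k)\|^2\to0$, then $\sum_kE[O_k]\ge\sum_kE[b_kI_k]$.*

*Proof.* Put $\psi_0=\Psi_0=0$ and, for $k\ge1$,
$$\psi_k=\inf_{\nu\in\mathbb N_+^M}E\big[\|g(k)(\nu)\|^2\mid\mathcal G_{k-1}\big],\qquad \Psi_k=E[b_{k-1}\psi_k].$$
Replacing $\mathcal G_{k-1}$ by $\mathcal G_k$ does not change $\psi_k$, because $(o_k,\eta_k)$ is independent of $\mathcal F_{k-1}$.

On $\{b_k=1\}$ the signs $\zeta_i$ at time $k$ are unobserved. Given $\mathcal G_k$, they are therefore independent signs, independent of $y(k)$. The cross terms in $\|g(k+1)(\nu)\|^2$ have conditional mean zero, and (9) and (10) give, on this event,
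$$\psi_{k+1}\ge E[I_k\mid\mathcal G_k]+\lambda^2\psi_k\sum_{i=1}^M\theta_i^2,\qquad E[O_k\mid\mathcal G_k]\ge\lambda^2\theta_0^2\psi_k.$$
Since $\sum_{i=0}^M\theta_i^2\ge1/(M+1)$, we obtain
$$\Psi_{k+1}+E[O_k]\ge E[b_kI_k]+\frac{\lambda^2}{M+1}E[b_k\psi_k].$$
For $k\ge1$ we have $b_k\ge(1-o_k)b_{k-1}$, so $E[b_k\psi_k]\ge q\Psi_k$. This also holds trivially for $k=0$. By (8),
$$\Psi_{k+1}+E[O_k]\ge E[b_kI_k]+\Psi_k.$$
Sum over $k$ and use $0\le\Psi_k\le E\|g(k)(\mathbf 1)\|^2\to0$. ∎

**Proposition 5.6.** *For $p\in(0,1]\setminus U$ and the initial condition above, every policy gives $\sum_kE\|y(k)\|^2=\infty$.*

*Proof.* Suppose that the sum is finite, and put $Z_k=E[z(k)^2]$. Group the payments associated with time $t$ as
$$\begin{aligned}
J_t&=u_1(t)^2+u_4(t+2)^2+\lambda^2\|\varepsilon_t\cdot(u_1(t),u_2(t))-u_0(t)\|^2,\\
J_t'&=u_3(t+1)^2+\lambda^2\|R_0u_7(t+5)\|^2+b_{t+5}I_{t+5}.
\end{aligned}$$
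Since $w(k)$ is independent of $\omega_k$, we have $Z_{k+1}=E\|w(k)\|^2$. Hence (9) and Lemma 5.5 imply
$$\sum_{k\ge0}Z_k\ge1+\sum_{t\ge0}E[J_t+J_t']. \tag{13}$$
We obtain a contradiction by showing that $E[J_t+J_t']\ge Z_t$ for every $t$.

Fix $t$, and write $v=v(t)$ and $z=z(t)$. Define the event
$$\mathcal A=\{v_1^2+q^2v_2^2>qz^2\}\in\mathcal F_t.$$
Put $H=\lambda^2q^4/4$. By (8) and $M\ge3$,
$$1\le1/q\le H\le\lambda^2q. \tag{14}$$

First consider $J_t$. The time $t+2$ is blind with probability $q^2$, independently of $\mathcal F_t$, and in that case $u_4(t+2)=v_2$. Also, when $o_t=0$ the inputs at time $t$ do not depend on $\varepsilon_t$. Therefore
$$\begin{aligned}
E[J_t]&\ge E\big[v_1^2+q^2v_2^2+\lambda^2(1-o_t)(v_1^2+v_2^2)\big]\\
&\ge E\big[z^21_{\mathcal A}\big(q+H(1-o_t)\big)\big].
\end{aligned} \tag{15}$$

Next consider $J_t'$. Let $\hat\kappa$ be the value that the policy assigns to $\kappa(t+5)$ if $\mathcal B_t$ occurs. It is $\mathcal F_{t+1}$-measurable. Put $\mathcal D=\{\hat\kappa>1/2\}$. The event $\mathcal B_t$ has probability $q^4$ and is independent of $\mathcal F_{t+1}$. By (11) and Lemma 5.3:

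- On $\mathcal D^c$, either $v_3^2>z^2$, or $\lambda^2\|R_0u_7(t+5)\|^2\ge\lambda^2z^2/4$ whenever $\mathcal B_t$ occurs.
- On $\mathcal D\cap\mathcal A^c$, we have $b_{t+5}I_{t+5}\ge\lambda^2z^2/4$ whenever $\mathcal B_t$ occurs.

As $H\ge1$, it follows that
$$E[J_t'\mid\mathcal F_{t+1}]\ge z^2\big(1_{\mathcal D^c}+H1_{\mathcal D\cap\mathcal A^c}\big). \tag{16}$$
With $\pi=\Pr(\mathcal D\mid\mathcal F_t)$, inequalities (15) and (16) give
$$E[J_t+J_t']-Z_t\ge E\Big[z^2\Big(1_{\mathcal A}\big(q+H(1-o_t)-\pi\big)+1_{\mathcal A^c}(H-1)\pi\Big)\Big]. \tag{17}$$

We now use the fact that a new observation overwrites the old one. When $o_{t+1}=1$, the value $\hat\kappa$ is a function of $\eta_{t+1}$ alone. Thus the event $\mathcal D\cap\{o_{t+1}=1\}$ is independent of $\mathcal F_t$. If $\phi$ denotes its probability, then
$$\phi\le\pi\le\phi+q.$$
On $\mathcal A$, the factor multiplying $z^2$ in (17) is therefore at least $H(1-o_t)-\phi$. On $\mathcal A^c$ it is at least $(H-1)\phi$. Both bounds are at least $\phi(H(1-o_t)-1)$. Since $z$ is independent of $o_t$, (14) yields
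$$E[J_t+J_t']-Z_t\ge\phi\,(Hq-1)Z_t\ge0.$$
Now (13) reads $\sum_kZ_k\ge1+\sum_kZ_k$, which is impossible for a finite sum. ∎

*Proof of Theorem 3.6.* Only sufficiency remains. Apply Proposition 4.2 to the constrained system (9), (10), and let $\Sigma$ be the result. Proposition 5.6 gives $\mathcal S(\Sigma)\subset U$, and Proposition 5.4 gives $U\setminus\{1\}\subset\mathcal S(\Sigma)$. The set $U\setminus\{1\}$ is nonempty because $U$ is open, so Proposition 3.2 gives $1\in\mathcal S(\Sigma)$. Hence $\mathcal S(\Sigma)=U$.

All dimensions, and therefore $P$, depend only on the absolute constants $M$ and $\Delta$. If $U$ is effectively open, then $f$ has integer coefficients, so $\Gamma$ and $\Sigma$ are rational. ∎

## VI. Conclusion

We characterized the sets of observation probabilities at which a Markov jump linear system can be mean square stabilized by gains scheduled on the last observed Markov state and, periodically, on its age. For independent observations, the nonempty ones are exactly the open subsets of $(0,1]$ containing $1$. For rational systems they are exactly the effectively open ones among these.

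The result is specific to this controller class. A controller allowed to discard each observation independently with probability $1-p/p'$ could reproduce at any $p'>p$ its behavior at $p$. Example 3.4 shows that this option can make the difference between stabilizability and its failure in a small system. The dimensions in the general construction are very large, and we have not determined which sets occur in small dimensions.
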